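\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ST}{\operatorname{ST}}

\title{The Logarithmic Cost of Shrinking Responses in Low-Rank Heavy-Tailed Multiresponse Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the logarithmic factor that is lost when heavy-tailed responses are shrunk one at a time before nuclear-norm penalized least squares. We assume sub-Gaussian covariates and the weak moment conditions of Li and Wang (2023), who obtained the rate $\sqrt{rd\log d/n}$ for rank $r$, dimension $d$ and sample size $n$. Consider first multi-task learning with a square parameter matrix and $n\ge d\log d$. Every shrinkage rule and penalty level fixed in advance has worst-case error at least of order $\sqrt{rd/n}\,\{\ell/\log(e\ell)\}^{1/4}$, where $\ell=\log(ed/r)$, and their estimator attains this rate after retuning. For square matrix responses with $s\lesssim\sqrt d$ covariates, $r\le\sqrt d$ and $n\ge sd\log^3d$, the best rate of shrinkage is the same. There, however, truncation of singular values loses the full factor $\sqrt{\log d}$ at every fixed threshold. The upper bounds come from a new matrix Bernstein inequality: a sum of independent centered matrices of norm at most $B$, with weak variance $w$, has expected norm $O(\sqrt{dw}+B\sqrt{\log d})$. We prove a refinement that is sharp whenever $B^2\le dw$.
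\end{abstract}

\section{Introduction}
Heavy tails are common in high-dimensional data, and a simple remedy is to shrink each large observation before running a standard procedure. Fan et al. (2021)\cite{FWZ} developed this principle for low-rank matrix recovery. Minsker (2018)\cite{Minsker} estimated the mean of a random matrix by truncating the spectrum of each observation. Li and Wang (2023)\cite{LW} applied the first idea to quantized multi-task learning and the second to regression with matrix responses, and in both models obtained the Frobenius error $\sqrt{rd\log d/n}$. On the other hand, Catoni and Giulini (2017)\cite{CG} estimated a matrix mean with no logarithmic loss, by treating every bilinear form separately. This leaves the question of how much of the factor $\sqrt{\log d}$ is due to shrinkage and how much to its analysis.

General matrix concentration inequalities do not answer this question. Let $S$ be a sum of independent centered matrices of norm at most $B$, with $\E(u^\top Sv)^2\le w$ for all unit vectors $u,v$. The moment conditions of \cite{LW} control exactly this weak variance $w$. Brailovskaya and van Handel (2024)\cite{BvH} compared $S$ with a Gaussian matrix, and the sharper comparison of Tropp (2026)\cite{Tropp26} yields $\E\|S\|_{\op}\lesssim\sqrt{dw}+B\log d$. Balancing this bound against the truncation bias still gives $\sqrt{\log d}$. For matrices with independent \emph{entries}, Bandeira and van Handel (2016)\cite{BaH} obtained $B\sqrt{\log d}$ in place of $B\log d$. Benaych-Georges et al. (2020)\cite{BBK} refined this term to the order found by Krivelevich and Sudakov (2003)\cite{KS} for sparse random graphs. In regression, however, the entries of one observation can be strongly dependent.

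In this paper, we first prove that the sparse random graph bound holds for all independent sums, with $\sqrt{dw}$ as the leading term. We then give matching upper and lower bounds for shrinkage estimators with sub-Gaussian covariates. Suppose that the parameter matrices are square, $r\le\sqrt d$, and the tuning is fixed in advance. Under the conditions on $n$ and $s$ stated in the abstract, the best worst-case factor multiplying $\sqrt{rd/n}$ is
$$
\left(\frac{\log d}{\log\log d}\right)^{1/4}
$$
in both models. For multi-task learning we find the factor for every rank, and the estimator of \cite{LW} attains it with a larger threshold and a smaller penalty. For matrix responses it is attained by shrinking the Frobenius norm. The spectral truncation used in \cite{LW} cannot improve on $\sqrt{\log d}$.

Section \ref{notation} fixes notation. Section \ref{main} states the results and proves the upper bounds. Section \ref{examples} constructs the examples that prove the lower bounds, and Section \ref{discussion} discusses what remains open.

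\subsection{Notation}\label{notation}
We write $[n]=\{1,\dots,n\}$ and $d=d_1+d_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_\star$. For $A\in\mathbb R^{d_1\times d_2}$ with decreasing singular values $\sigma_j(A)$, padded with zeros, and for $r\in[d]$, put
$$
\|A\|_{(r)}=\Big(\frac1r\sum_{j\le r}\sigma_j(A)^2\Big)^{1/2},\quad
\ell_r=\log\frac{ed}{r},\quad K_r=\Big(\frac{\ell_r}{\log(e\ell_r)}\Big)^{1/4},\quad \rho_r=K_r\sqrt{\frac dn}.
$$
Then $K_r\ge1$, and $\|\cdot\|_{(r)}$ is an orthogonally invariant norm with $\|A\|_{(r)}\le\|A\|_{\op}\wedge r^{-1/2}\|A\|_F$. The dilation of $A$ is $\mathcal F(A)=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Functions act on self-adjoint matrices through their eigenvalues, so $1(A>x)$ is a spectral projection. A random matrix $Z$ is called symmetric if $Z$ and $-Z$ have the same law. The positive constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute in Sections \ref{ineq} and \ref{ex1}. Elsewhere they may depend on the fixed constants of the model, but not on $n,d,r,s$.

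\section{Main results}\label{main}
\subsection{A matrix Bernstein inequality with weak variance}\label{ineq}
For self-adjoint $A$, let $\T(A)=\tr(A_+^2)$. This function is monotone in the semidefinite order. Since $A+D\preceq A_++D$, we have
\begin{equation}\label{smooth}
\T(A+D)\le\T(A)+2\langle A_+,D\rangle+\|D\|_F^2 .
\end{equation}
In the next two lemmas, $A$ is a fixed self-adjoint matrix. The matrix $Z$ is random, self-adjoint and symmetric, with $\|Z\|_{\op}\le b$ and $\E(u^\top Zv)^2\le w_0$ for all unit $u,v$. By the spectral decomposition,
\begin{equation}\label{weak}
\E\tr(D_1ZD_2Z)\le w_0\tr D_1\tr D_2\qquad\text{for all fixed }D_1,D_2\succeq0 .
\end{equation}

\begin{lemma}\label{step}
Let $L\ge4b$, $P=1(A>-L)$ and $Q=I-P$. Let $G$ equal $|A|^{-1}$ on the range of $Q$ and zero on the range of $P$. Then
\begin{align}
\E\T(A+Z-4Z^2/L)&\le\T(A)+w_0(\tr P)^2,\label{step1}\\
\E\T(A+Z)&\le\T(A)+w_0(\tr P)^2+16w_0\tr G\,\tr\big(A+12b^2L^{-1}I\big)_+ .\label{step2}
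\end{align}
\end{lemma}
\begin{proof}
Put $D=4ZGZ$ and $A'=PA+\frac12QA$. We have $Z-PZP=QZ+ZQ-QZQ$. The Cauchy--Schwarz inequality gives $QZ+ZQ\preceq\frac14Q|A|+D$, and $-QZQ\preceq bQ\preceq\frac14Q|A|$. Hence
\begin{equation}\label{schur}
A+Z\preceq A'+D+PZP .
\end{equation}
Since $D\preceq4Z^2/L$, $\T(A')=\T(A)$ and $\E Z=0$, inequality (\ref{step1}) follows from (\ref{smooth}), (\ref{weak}) and (\ref{schur}).

For (\ref{step2}), apply (\ref{smooth}) at $A'+D$. The term $\langle(A'+D)_+,PZP\rangle$ is odd in $Z$, so
$$\E\T(A+Z)\le\E\T(A'+D)+w_0(\tr P)^2.$$
Let $\alpha=4b^2/L$, so that $0\preceq D\preceq\alpha I$ and $2\alpha\le L/2$. Let $P'=1(A>-2\alpha)$ and $Q'=I-P'$. Then $D\preceq2P'DP'+2\alpha Q'$ and $Q'A'\preceq-2\alpha Q'$. Therefore $A'+D\preceq P'A+2P'DP'$, and (\ref{smooth}) gives
$$
\T(A'+D)\le\T(A)+4\langle A_++\alpha P',D\rangle\le\T(A)+4\langle(A+3\alpha I)_+,D\rangle .
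$$
Taking expectations and using (\ref{weak}) completes the proof.
\end{proof}

We integrate (\ref{step2}) over all levels. Define
$$
h(x)=\begin{cases}(1+|x|)^{-4},&x\le0,\\ e^{x^2},&x>0,\end{cases}
\qquad \phi(y)=\int_{\mathbb R} h(x)(y-x)_+^2\,dx .
$$
The functions $\phi,\phi',\phi''$ are positive and increasing, and
\begin{equation}\label{phi}
\phi(y)=\frac1{3(1+|y|)}\quad(y\le0),\qquad \phi(y)\ge\frac13e^{(y-1)^2},\quad \phi''(y)\ge2e^{(y-1)^2}\quad(y\ge1).
\end{equation}
On the negative axis, $\phi$ is the barrier function of Batson et al. (2012)\cite{BSS}, which Srivastava and Vershynin (2013)\cite{SV} applied to independent sums. Here the pole is replaced by Gaussian growth, so that a few eigenvalues may cross the barrier.

\begin{lemma}\label{potential}
If $b\ge1$, then $\E\tr\phi(A+Z)\le\tr\phi(A)+e^{Cb^2}w_0\tr\phi(A)\tr\phi'(A)$.
\end{lemma}
\begin{proof}
Apply (\ref{step2}) to $A-xI$ with $L=L(x)=4b+|x|/8$, multiply by $h(x)$ and integrate. Write $G_x$ for the corresponding matrix $G$, put $\beta(x)=12b^2/L(x)$, and let $N(x)$ count the eigenvalues of $A$ above $x$. It suffices to prove
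\begin{gather}
\tr G_x\le30\tr\phi(A),\label{p1}\\
\int h(x)\,(y-x+\beta(x))_+\,dx\le e^{Cb^2}\phi'(y)\quad(y\in\mathbb R),\label{p2}\\
\int h(x)N(x-L(x))^2\,dx\le e^{Cb^2}\tr\phi(A)\tr\phi'(A).\label{p3}
\end{gather}
If $y\le x-L(x)$, then $1+|y|\le10(x-y)$, so $1/(x-y)\le30\phi(y)$. This gives (\ref{p1}).

For (\ref{p2}), substitute $x'=x-\beta(x)$, which satisfies $dx'/dx\ge1/2$. Since $(\log h)'(t)\le4+2t_+$,
$$\log h(x)-\log h(x')\le\beta(x)(4+2|x|)\le12b+192b^2 .$$
Now use $\phi'(y)=2\int h(x')(y-x')_+\,dx'$.

For (\ref{p3}), substitute $x'=x-L(x)$, which satisfies $dx'/dx\ge7/8$. We claim that $h(x)\le e^{Cb^2}\phi(x')\phi''(x')$. If $x\le0$, this follows from $\phi(x')\phi''(x')=\frac29(1+|x'|)^{-4}$ and $1+|x'|\le5b(1+|x|)$. If $0\le x\le40b$, it follows from $x'\ge-4b$ and $h(x)\le e^{1600b^2}$. If $x\ge40b$, then $x'-1\ge3x/4$, and (\ref{phi}) gives $\phi(x')\phi''(x')\ge\frac23e^{9x^2/8}$. This proves the claim. Finally, $\phi(x')N(x')\le\tr\phi(A)$ and $\int\phi''(x')N(x')\,dx'=\tr\phi'(A)$.
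\end{proof}

The increase in Lemma \ref{potential} is proportional to $\tr\phi'(A)$, so a shift of the barrier can offset it. This leads to the following theorem.

\begin{theorem}\label{bernstein}
Let $Z_1,\dots,Z_n$ be independent centered $d_1\times d_2$ matrices with sum $S$. Suppose that $\|Z_i\|_{\op}\le B$ and that $\E(u^\top Sv)^2\le w$ for all unit $u,v$. For $r\in[d]$, put
$$
\mathcal E_r=\sqrt{dw}+B+B\sqrt{\frac{\ell_r}{\log(e+q_r)}},\qquad q_r=\frac{B^2\ell_r}{dw}.
$$

(a) $\E\|S\|_{(r)}\le C\mathcal E_r$. In particular, $\E\|S\|_{\op}\lesssim\sqrt{dw}+B\sqrt{\log d}$.

(b) If the $Z_i$ are i.i.d. and $\|Z_i\|_F\le B$, then $\Pp(\|S\|_{(r)}>C\delta\mathcal E_r)\le d^{-\delta}$ for every $\delta\ge1$.

(c) If $d_1=d_2\ge r\vee2$, $B^2\le dw$ and $n$ is large enough, there are i.i.d. summands of rank at most one that satisfy these assumptions and have $\E\|S\|_{(r)}\ge c\mathcal E_r$.
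\end{theorem}

\begin{remark}
The following consequence of (b) is used below. Let $W_i$ be i.i.d., with $\E(u^\top W_iv)^2\lesssim1$ for unit $u,v$ and $\|W_i\|_F\lesssim\sqrt{nd}/K_r$. We may take $w\asymp n$ and $q_r\asymp\ell_r/K_r^2\ge\sqrt{\ell_r}$. Thus, with probability at least $1-d^{-\delta}$,
\begin{equation}\label{use}
\Big\|\frac1n\sum_{i=1}^n(W_i-\E W_i)\Big\|_{(r)}\lesssim\delta\rho_r .
\end{equation}
\end{remark}

\begin{proof}
(a) We first reduce to i.i.d. symmetric summands. Draw $n$ independent uniform indices from $[n]$, and for each one take a fresh copy of the corresponding $Z_i$ with a random sign. Let $\widetilde S$ be their sum. Each index is drawn with probability at least $1-1/e$. Discarding repetitions and averaging over the indices by Jensen's inequality, and then removing the signs, gives $\E\|\widetilde S\|_{(r)}\ge\frac12(1-1/e)\E\|S\|_{(r)}$. Each new summand has weak variance at most $w/n$. By Minkowski's inequality, so does its dilation.

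Fix $b\ge1$ and rescale so that $B=b$. Let $S_i$ be the partial sums of the dilations, and let $\Gamma=e^{Cb^2}$ be the constant in Lemma \ref{potential}. Put
$$
a=1+\sqrt{\Gamma dw},\qquad t=\frac{8\Gamma dw}{na},\qquad\Phi_i=\tr\phi\big(S_i-(a+it)I\big).
$$
If $\Phi_{i-1}\le8d/a$, then Lemma \ref{potential} with $A=S_{i-1}-(a+it)I$ and the convexity of $\phi$ give
$$
\E[\Phi_i\mid Z_1,\dots,Z_{i-1}]\le\tr\phi(A)+t\tr\phi'(A)\le\Phi_{i-1}.
$$
So $\Phi_i$, stopped when it first exceeds $8d/a$, is a nonnegative supermartingale. Since $\Phi_0\le d/(3a)$, we have $\Phi_n\le8d/a\le8d$ with probability at least $23/24$. On this event, (\ref{phi}) and $nt\le8a$ yield
$$\sigma_j(S)\le9a+1+\sqrt{\log(24d/j)}\qquad(j\in[d]).$$
Hence $\|S\|_{(r)}\lesssim a+\sqrt{\ell_r}$ on this event. Applying Lemma \ref{tools}(i) and undoing the rescaling, we get
$$
\E\|S\|_{(r)}\lesssim e^{Cb^2}\sqrt{dw}+B+B\sqrt{\ell_r}/b\qquad\text{for every }b\ge1 .
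$$
Choose $b^2=1+c\log(e+q_r)$, with $c$ so small that $e^{Cb^2}\lesssim(e+q_r)^{1/4}$. Since $(e+q)^{1/4}\lesssim1+\sqrt{q/\log(e+q)}$, part (a) follows.

(b) Let $k\ge\sqrt d$. Then $\|Z_i\|_{(k)}\le Bd^{-1/4}$. The dual unit ball of $\|\cdot\|_{(k)}$ lies in the nuclear unit ball, so its elements, applied to $S$, have variance at most $w$. Part (a) and Lemma \ref{tools}(ii) with $t=\delta\log d$ give
\begin{equation}\label{bulk}
\Pp(\|S\|_{(k)}>C\delta\mathcal E_k)\le d^{-\delta}.
\end{equation}
For $r<\sqrt d$ we have $\mathcal E_r\asymp\mathcal E_1$, so it remains to treat the spectral norm. For an independent copy $S'$,
$$\Pp(\|S\|_{\op}>t+2\E\|S\|_{\op})\le2\Pp(\|S-S'\|_{\op}>t).$$
We may therefore assume that the $Z_i$ are symmetric.

We use an induction over levels, in the manner of Azar et al. (1999)\cite{ABKU}. Let $k=\lceil\sqrt d\rceil$, $x_0=C\delta\mathcal E_1$ and $L=4\mathcal E_1$. Let $T$ be the first $i$ with $\|Z_1+\dots+Z_i\|_{(k)}>x_0$. By (\ref{bulk}) and L\'evy's inequality, $\Pp(T\le n)\le2d^{-\delta}$. Put
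$$
V_i=\sum_{j\le i}\mathcal F(Z_j)^2,\qquad H_i=S_i-4V_i/L,\qquad g(x)=\max_{i\le n}\E\T(H_{i\wedge T}-xI).
$$
Let $x\ge x_0$ and $i\le T$. The number of eigenvalues of $H_{i-1}$ above $x+L$ is at most $k$, because $H_{i-1}\preceq S_{i-1}$. It is also at most $\T(H_{i-1}-xI)/L^2$. Summing (\ref{step1}) with $A=H_{i-1}-(x+2L)I$ over the steps $i\le T$ gives
$$g(x+2L)\le\frac{wk}{L^2}\,g(x)\le d^{-1/2}g(x).$$
Moreover, $g(x_0)\le\max_i\E\|S_{i\wedge T}\|_F^2\le d^2w\le dL^2$. With $j=\lceil2\delta+2\rceil$, Markov's inequality yields
$$
\Pp\big(T>n,\ \lambda_{\max}(H_n)>x_0+(2j+1)L\big)\le d^{1-j/2}\le d^{-\delta}.
$$
Next, $\|\E V_n\|_{\op}\le dw$, while $\mathcal E_1^2\gtrsim dw\sqrt{e+q_1}$ and $\mathcal E_1^2\ge B^2\ell_1/\log(e+q_1)$. By Lemma \ref{tools}(iii), $\|V_n\|_{\op}\le C\delta\mathcal E_1^2$ with probability at least $1-d^{-\delta}$. Thus
$$\|S\|_{\op}\le\lambda_{\max}(H_n)+4\|V_n\|_{\op}/L\lesssim\delta\mathcal E_1$$
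outside an event of probability $Cd^{-\delta}$. Replacing $\delta$ by $\delta+C$ proves (b). Part (c) is proved in Section \ref{ex1}.
\end{proof}

\subsection{Low-rank multi-task learning with heavy-tailed responses}\label{multitask}
Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. samples from
$$
Y=\Theta_\star^\top X+\epsilon,\qquad X\in\mathbb R^{d_1},\quad Y\in\mathbb R^{d_2},\quad\E[\epsilon\mid X]=0 .
$$
Fix constants $\kappa\ge1\ge\kappa_0>0$, $p>1$ and $M,R>0$. We call a law \emph{admissible} if it satisfies the conditions of Theorem 1(b) in \cite{LW}. That is, $X$ is centered with sub-Gaussian norm at most $\kappa$, $\E XX^\top\succeq\kappa_0I$, $\operatorname{rank}\Theta_\star\le r$, $\|\Theta_\star\|_{\op}\le R$, and
$$\big\|\E[(v^\top\epsilon)^2\mid X]\big\|_{L_p}\le M\qquad\text{for all unit }v.$$

A \emph{shrinkage rule} is any measurable map $\psi(x,y)\in\mathbb R^{d_2}$ with $\|\psi(x,y)\|_2\le\|y\|_2$. With $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$ and $\widehat W=\frac1n\sum_iX_i\psi(X_i,Y_i)^\top$, the estimator is
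\begin{equation}\label{est}
\widehat\Theta\in\arg\min_\Theta\big\{\langle\Theta,\widehat\Sigma\Theta\rangle-2\langle\Theta,\widehat W\rangle+\lambda\|\Theta\|_\star\big\}.
\end{equation}

In the quantized version of \cite{LW}, $X_i$ and $\psi(X_i,Y_i)$ are quantized entrywise to $\widetilde X_i$ and $\widetilde Y_i$. The first uses step $\eta_1$ and triangular dither, and the second uses step $\eta_2$ and uniform dither. One then takes $\widehat\Sigma=\frac1n\sum_i\widetilde X_i\widetilde X_i^\top-\frac14\eta_1^2I$ and $\widehat W=\frac1n\sum_i\widetilde X_i\widetilde Y_i^\top$. We need only the following facts from Gray and Stockham (1993)\cite{GS}. Given the data, the entries of the quantization errors are independent, centered and bounded by $\frac32(\eta_1\vee\eta_2)$, and those of $\widetilde X_i-X_i$ have variance $\eta_1^2/4$. We regard $\eta_1,\eta_2\ge0$ as fixed, with zero meaning no quantization.

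\begin{theorem}\label{thm2}
Let $r\le d_1\wedge d_2$, let $n\ge d\log d$, and let $d$ be sufficiently large.

(a) Fix $\delta\ge1$. Take $\psi(x,y)=(1\wedge\varpi/\|y\|_2)y$ with $\varpi=\sqrt n/K_r$, and $\lambda=C_1\rho_r$ with $C_1$ a large enough constant. For every admissible law, with or without quantization,
$$\Pp\Big(\|\widehat\Theta-\Theta_\star\|_F\le CK_r\sqrt{rd/n}\Big)\ge1-d^{-\delta}.$$

(b) Let $d_1=d_2$ and $\eta_1=\eta_2=0$. For every shrinkage rule $\psi$ and every $\lambda\ge0$, there is an admissible law such that
$$\Pp\Big(\|\widehat\Theta-\Theta_\star\|_F\ge cK_r\sqrt{rd/n}\Big)\ge c .$$
\end{theorem}

\begin{remark}
In (b), $\psi$ and $\lambda$ may depend on $n,d,r$ and the model constants, and $c$ does not depend on $\psi$ or $\lambda$. If $\widehat W$ in (\ref{est}) is replaced by the estimator in Proposition 4.2 of \cite{CG}, the proof of (a) gives the rate $\sqrt{rd/n}$. So $K_r$ is a cost of shrinkage and is not forced by the model.
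\end{remark}

\begin{proof}
(a) The vector $\widetilde X$ is sub-Gaussian and $\E\widehat\Sigma=\E XX^\top$. The standard covariance bound (Section 4.7 of Vershynin (2018)\cite{Ver}) gives $\|\widehat\Sigma-\E XX^\top\|_{\op}\lesssim\sqrt{d/n}$ with probability at least $1-2e^{-d}$. In particular, $\widehat\Sigma\succeq\kappa_0I/2$.

Put $W=\widetilde X\widetilde Y^\top$. For unit $v$, the variable $\E[(v^\top\widetilde Y)^2\mid X,\widetilde X]$ is at most $\E[(v^\top Y)^2\mid X]+C$, which is bounded in $L_p$. By H\"older's inequality, $\E(u^\top Wv)^2\lesssim1$ and $\E(u^\top X)^2(v^\top Y)^2\lesssim1$ for unit $u,v$. Since $\E W=\E X\psi(X,Y)^\top$ and $\E\|Y\|_2^2\lesssim d$, the Cauchy--Schwarz inequality gives
$$\|\E W-\E XY^\top\|_{\op}\lesssim\Pp(\|Y\|_2>\varpi)^{1/2}\lesssim\rho_r .$$

Write $W=W'+W''$, where $W'=W1\{\|\widetilde X\|_2\le C\sqrt d\}$. We have $\|\widetilde Y\|_2\le\varpi+C\sqrt d\lesssim\varpi$, so (\ref{use}) applies to $W'$. H\"older's inequality gives $\E\|W''\|_F^2\lesssim d^2e^{-cd}$. By Chebyshev's inequality, the centered average of the $W_i''$ has Frobenius norm at most $\sqrt{d/n}$, except with probability $Cde^{-cd}$. Altogether, with probability at least $1-d^{-\delta}$, we have $\widehat\Sigma\succeq\kappa_0I/2$ and $\|\Xi\|_{(r)}\le\lambda/4$, where $\Xi=\widehat W-\widehat\Sigma\Theta_\star$.

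We finish as in Negahban and Wainwright (2011)\cite{NW}. The $r$ largest singular values of $\Xi$ are treated separately, as Bellec et al. (2018)\cite{BLT} do with coordinates for the Lasso. Let $\Delta=\widehat\Theta-\Theta_\star$. Von Neumann's trace inequality gives $\langle\Xi,\Delta\rangle\le\|\Xi\|_{(r)}(\sqrt r\|\Delta\|_F+\|\Delta\|_\star)$. Let $\Delta''$ be the part of $\Delta$ orthogonal to both the row and column spaces of $\Theta_\star$, and let $\Delta'=\Delta-\Delta''$. Then $\|\Delta'\|_\star\le\sqrt{2r}\|\Delta\|_F$ and $\|\Theta_\star+\Delta''\|_\star=\|\Theta_\star\|_\star+\|\Delta''\|_\star$. Comparing the objective at $\widehat\Theta$ and at $\Theta_\star$, we obtain
\begin{equation}\label{cone}
\frac{\kappa_0}2\|\Delta\|_F^2\le2\langle\Xi,\Delta\rangle+\lambda\big(\|\Delta'\|_\star-\|\Delta''\|_\star\big)\le3\lambda\sqrt r\|\Delta\|_F .
\end{equation}
This proves (a). Part (b) is proved in Section \ref{ex2}.
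\end{proof}

\subsection{Low-rank regression with heavy-tailed matrix responses}
We now turn to i.i.d. samples from
$$
Y=\sum_{k=1}^sx_{(k)}\Theta_\star^{(k)}+E\in\mathbb R^{d_1\times d_2},\qquad X=(x_{(1)},\dots,x_{(s)})^\top,\qquad\E[E\mid X]=0 .
$$
Following Theorem 2 in \cite{LW}, a law is admissible if $X$ has sub-Gaussian norm at most $\kappa$, $\E XX^\top\succeq\kappa_0I$, $\sum_k\operatorname{rank}\Theta_\star^{(k)}\le r$, $\max_k\|\Theta_\star^{(k)}\|_{\op}\le R$, and
$$\big\|\E[(u^\top Ev)^2\mid X]\big\|_{L_p}\le M\qquad\text{for all unit }u,v.$$
A shrinkage rule is now a family of measurable maps with $\|\psi_k(x,y)\|_F\le\|y\|_F$, $k\in[s]$. With $\widehat W_k=\frac1n\sum_ix_{i(k)}\psi_k(X_i,Y_i)$, the estimator minimizes
$$
\sum_{j,k}\widehat\Sigma_{jk}\langle\Theta^{(j)},\Theta^{(k)}\rangle-2\sum_k\langle\Theta^{(k)},\widehat W_k\rangle+\lambda\sum_k\|\Theta^{(k)}\|_\star .
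$$
Entrywise and rowwise truncation are shrinkage rules. So is the \emph{spectral truncation} of \cite{LW}, which caps the singular values of $x_{(k)}Y$ at $\tau_k$.

\begin{theorem}\label{thm3}
Let $s\lesssim\sqrt d$, let $n\ge sd\log^3d$, and let $d$ be sufficiently large.

(a) Fix $\delta\ge1$. Take $\psi_k(x,y)=(1\wedge\tau/\|x_{(k)}y\|_F)y$ with $\tau=\sqrt{nd}/K_1$, and $\lambda=C_1\rho_1$ with $C_1$ a large enough constant. For every admissible law,
$$\Pp\Big(\|\widehat\Theta-\Theta_\star\|_F\le CK_1\sqrt{rd/n}\Big)\ge1-d^{-\delta}.$$

(b) Let $d_1=d_2$ and $r\le\sqrt d$. For every shrinkage rule and every $\lambda\ge0$, there is an admissible law under which $\|\widehat\Theta-\Theta_\star\|_F\ge cK_1\sqrt{rd/n}$ with probability at least $c$.

(c) Let $d_1=d_2$ and $r\le\sqrt d$. For spectral truncation with any thresholds $\tau_k\in[0,\infty]$ and any $\lambda\ge0$, there is an admissible law under which $\|\widehat\Theta-\Theta_\star\|_F\ge c\sqrt{rd\log d/n}$ with probability at least $c$.
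\end{theorem}

\begin{remark}\label{rem3}
Multiplying an observation by a scalar in $[0,1]$ cannot increase its weak second moment, but capping its singular values can. This is the reason for the gap between (a) and (c). Diakonikolas et al. (2022)\cite{DKLP} observed a similar effect for coordinatewise truncation of vectors. Part (c) also holds for the law-dependent thresholds $\tau_k\asymp\varsigma_k\sqrt{n/\log d}$ of \cite{LW}, where $\varsigma_k^2=\|\E\mathcal F(x_{(k)}Y)^2\|_{\op}$. We check this at the end of Section \ref{ex3}.
\end{remark}

\begin{proof}
(a) Fix $k$, and put $\omega=1\wedge\tau/\|x_{(k)}Y\|_F$ and $\Theta(X)=\sum_jx_{(j)}\Theta_\star^{(j)}$. Then
$$
\Xi_k:=\widehat W_k-\sum_j\widehat\Sigma_{kj}\Theta_\star^{(j)}=\frac1n\sum_i\omega_ix_{i(k)}E_i-\sum_jz_j\Theta_\star^{(j)},\qquad z=\frac1n\sum_i(1-\omega_i)x_{i(k)}X_i .
$$
By H\"older's inequality, $\E x_{(k)}^2(u^\top Ev)^2\lesssim1$ for unit $u,v$. The variable $\|x_{(k)}\Theta(X)\|_F$ is at most $R\sqrt d\sum_j|x_{(k)}x_{(j)}|$, so its sub-exponential norm is $O(s\sqrt d)$. Hence $\E\|x_{(k)}Y\|_F^2\lesssim d^2$ and $\Pp(\omega<1)\lesssim\rho_1^2$.

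Since $s^3\lesssim n$, the event $\mathcal B=\{\|x_{(k)}\Theta(X)\|_F\le\tau\}$ fails with probability at most
$$2\exp\big(-c\sqrt n/(sK_1)\big)\le2\exp(-cn^{1/7}).$$
By a union bound over the samples, we may replace $\omega x_{(k)}E$ by $W=1_{\mathcal B}\,\omega x_{(k)}E$. This matrix satisfies $\|W\|_F\le2\tau$ and $\E(u^\top Wv)^2\lesssim1$. Because $\E x_{(k)}E=0$, we also have $\|\E W\|_{\op}\lesssim\Pp(1_{\mathcal B}\,\omega\ne1)^{1/2}\lesssim\rho_1$. By (\ref{use}), the first term of $\Xi_k$ has spectral norm $O(\rho_1)$ with probability at least $1-2d^{-\delta-1}$.

The second term has spectral norm at most $R\sqrt s\|z\|_2$. For unit $a$, the variable $x_{(k)}a^\top X$ has bounded sub-exponential norm. Together with $\Pp(\omega<1)\lesssim\rho_1^2$, this gives $\|\E z\|_2\lesssim\rho_1^2\log(1/\rho_1)$. The scalar Bernstein inequality on a net gives $\|z-\E z\|_2\lesssim\sqrt{(s+\log d)/n}$ with probability at least $1-d^{-\delta-1}$. Our conditions on $n$ and $s$ imply $\sqrt s\rho_1\log(1/\rho_1)\lesssim1$ and $s(s+\log d)\lesssim d$. So the second term is also $O(\rho_1)$.

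A union bound gives $\max_k\|\Xi_k\|_{\op}\le\lambda/4$ and $\widehat\Sigma\succeq\kappa_0I/2$ with probability at least $1-d^{-\delta}$. Now (\ref{cone}) applies to the block diagonal matrices formed from the $\Xi_k$ and from the $\widehat\Theta^{(k)}-\Theta_\star^{(k)}$. Parts (b) and (c) are proved in Section \ref{ex3}.
\end{proof}

The following lemma collects the known inequalities that we use.

\begin{lemma}\label{tools}
In (i) and (ii), $S$ is a sum of independent centered elements of a finite-dimensional normed space, each of norm at most $U$.

(i) (Hoffmann-J{\o}rgensen; Proposition 6.8 in Ledoux and Talagrand (1991)\cite{LT}) If the summands are symmetric, $q\ge1$ and $\Pp(\|S\|>t)\le(8\cdot3^q)^{-1}$, then $\E\|S\|^q\le2\cdot3^q(U^q+t^q)$. Consequently, by symmetrization, $(\E\|S\|^2)^{1/2}\lesssim\E\|S\|+U$ in general.

(ii) (Talagrand's inequality; Bousquet (2002)\cite{Bou}) If the summands are i.i.d. and $\E f(S)^2\le w$ for every linear functional $f$ of norm at most one, then $\Pp(\|S\|>2\E\|S\|+\sqrt{2wt}+2Ut)\le e^{-t}$.

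(iii) (Theorem 5.1.1 in Tropp (2015)\cite{Tropp15}) Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $U$, with $\|\E V\|_{\op}\le\nu$. Then $\Pp(\|V\|_{\op}\ge y)\le d(e\nu/y)^{y/U}$ for $y\ge e\nu$.
\end{lemma}

\section{Extremal examples}\label{examples}
In this section $d_1=d_2=m\ge2$, and $J$ is the projection onto the first $r$ coordinates. Given $\mu,\xi>0$ with $m\mu\le n$, let $\beta$ be Bernoulli with mean $m\mu/n$. Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$, and put
$$W=\beta\xi\,uv^\top,$$
where $(u,v)$ is independent of $\beta$. We use two laws for the unit vector $v$.

(A) The first $r$ coordinates of $v$ equal those of $u$. The others are independent and uniform on $\{\pm m^{-1/2}\}$.

(B) $v=\varepsilon e_j$, with a fair sign $\varepsilon$ and a uniform index $j\in[m]$, independent of each other and of $u$.

The nonzero observations have the same singular values under both laws. Under (A) they carry the mean, so shrinking them causes bias. Under (B) they pile up in a few columns, so keeping them causes large fluctuations.

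\subsection{Verification of Theorem \ref{bernstein}(c)}\label{ex1}
Consider $n\ge m$ independent trials. Each falls into any given bin $j\in[m]$ with probability $q=\mu/n\le1/m$ and carries a fair sign. For $k\in[m]$, let $N$ count the bins that receive exactly $k$ trials, all with positive sign. One bin does so with probability $p_1=\binom nk(q/2)^k(1-q)^{n-k}$. Two given bins do so with probability at most $p_1^2(1-q)^{-2k}\le e^4p_1^2$. Hence $\E N^2\le\E N+e^4(\E N)^2$, and the Paley--Zygmund inequality gives
\begin{equation}\label{bins}
\E N\ge me^{-2\mu}\Big(\frac{\mu}{2k}\Big)^k,\qquad\Pp\big(N\ge\tfrac12\E N\big)\gtrsim1\wedge\E N .
\end{equation}
We also use that, for any matrix $A$ and any set $\mathcal I$ of at most $r$ columns,
\begin{equation}\label{columns}
\|A\|_{(r)}\ge\frac1r\sum_{j\in\mathcal I}\|Ae_j\|_2 .
\end{equation}

Let the $Z_i$ follow law (B) with $\xi=B$ and $\mu=mw/B^2\ge1/2$, and let $n\ge m(\mu\vee1)$. Their sum $S$ has weak variance $w$, and
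$$\mathcal E_r\asymp B\sqrt\mu+B\sqrt{\ell_r/\log(e+\ell_r/\mu)}.$$
Condition on the column into which each trial falls. By the Kahane--Khintchine inequality, a column that receives $k$ trials has expected norm at least $cB\sqrt k$. Applying (\ref{columns}) to the first $r$ columns gives $\E\|S\|_{(r)}\gtrsim B\sqrt\mu$. This suffices when $\mu>\ell_r/4$.

Otherwise, take $k=\lceil\ell_r/(8\log(e+\ell_r/\mu))\rceil$. Since $2k/\mu\le(e+\ell_r/\mu)^2$,
$$2\mu+k\log(2k/\mu)\le\tfrac34\ell_r+2\log(e+2\ell_r)\le\ell_r+C.$$
By (\ref{bins}), at least $cr$ columns receive $k$ trials with probability at least $c$. Then (\ref{columns}) gives $\E\|S\|_{(r)}\gtrsim B\sqrt k$, as required. \hfill$\square$

\subsection{Verification of Theorem \ref{thm2}(b)}\label{ex2}
Multiplying all responses by a constant maps shrinkage rules to shrinkage rules and rescales $\lambda$. It is therefore enough to find examples in which $M$ is bounded in terms of $p$ and $\|\Theta_\star\|_{\op}\to0$ as $d\to\infty$. Write $\rho=\rho_r$, which tends to zero.

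\emph{Step 1: the examples.} Take $\mu=K_r^2$ and $\xi=\sqrt{nm/\mu}$. Put $X=\sqrt m\,u$ and $Y=\beta\xi v/\sqrt m$, so that $XY^\top=W$. The vector $X$ has independent sign entries. Under either law, $\E[Y\mid X]=\Theta_\star^\top X$ with $\Theta_\star=\E W$. This matrix equals $\sqrt{m\mu/n}\,J$ under (A) and zero under (B). For unit $a$,
\begin{equation}\label{admissible}
\E[(a^\top Y)^2\mid X]=m\,\E[(a^\top v)^2\mid X]\le1+(a^\top JX)^2,
\end{equation}
which is bounded in $L_p$. So both laws are admissible. For orthogonal $U,V$, the law of $(UX,VY)$ is admissible as well, with parameter $U\Theta_\star V^\top$.

\emph{Step 2: averaging over rotations.} We use the classical reduction to equivariant rules. Let $\bar\psi(x,y)$ be the average of $V^\top\psi(Ux,Vy)$ over independent Haar matrices $U,V$. Then $\bar\psi(Ox,O'y)=O'\bar\psi(x,y)$ for all orthogonal $O,O'$. Hence there is one number $\gamma$ such that $\bar\psi(x,y)=\gamma y$ whenever $\|x\|_2=\sqrt m$ and $\|y\|_2\in\{0,\xi/\sqrt m\}$. Let $\widehat W_{U,V}$ be computed from the rotated data. Jensen's inequality gives, under either law,
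$$
\sup_{U,V}\E\big\|\widehat W_{U,V}-U\Theta_\star V^\top\big\|_{(r)}\ge\E\Big\|\frac\gamma n\sum_iW_i-\Theta_\star\Big\|_{(r)} .
$$
If $\gamma\le1/2$, then under (A) the right side is at least $\frac12\|\Theta_\star\|_{(r)}\gtrsim\rho$. If $\gamma>1/2$, then under (B) it is at least $c\xi K_r^2/n\gtrsim\rho$, by Section \ref{ex1}.

Thus some admissible law has $\|\Theta_\star\|_{\op}\le\rho$ and $\E\zeta\gtrsim\rho$, where $\zeta=\|\widehat W-\Theta_\star\|_{(r)}$. The summands of $\widehat W$ have norm at most $\xi/n\lesssim\rho$, and $\|\E\widehat W-\Theta_\star\|_{(r)}\le\E\zeta$. Lemma \ref{tools}(i) therefore gives $(\E\zeta^2)^{1/2}\lesssim\E\zeta$. By the Paley--Zygmund inequality, there is a constant $c_1>0$ with
\begin{equation}\label{score}
\Pp\big(\|\widehat W-\Theta_\star\|_{(r)}\ge c_1\rho\big)\ge c_1 .
\end{equation}

\emph{Step 3: the penalty.} Let $\ST$ denote soft thresholding of singular values at $\lambda/2$. It is 1-Lipschitz in Frobenius norm. The optimality condition of (\ref{est}) reads $\widehat\Theta=\ST(\widehat W-(\widehat\Sigma-I)\widehat\Theta)$. For our designs, $\|\widehat\Sigma-I\|_{\op}\lesssim\sqrt{d/n}=o(1)$ with probability at least $1-2e^{-d}$. On this event,
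$$\|\ST(\widehat W)-\Theta_\star\|_F\le2\|\widehat\Theta-\Theta_\star\|_F+o(1)\|\Theta_\star\|_F .$$
The last term is $o(\sqrt r\rho)$ in all our examples. So it suffices to show that the left side is at least $c\sqrt r\rho$ with constant probability.

If $\lambda\le c_1\rho$, keep the law in (\ref{score}). Since $\|\ST(\widehat W)-\widehat W\|_{\op}\le\lambda/2$, the left side is at least $c_1\sqrt r\rho/2$ with probability at least $c_1$.

If $\lambda>c_1\rho$, use instead the noiseless model with the same design and $\Theta_\star=\theta J$, where $\theta=c_1\rho/8$. On the event above,
$$\|\widehat W\|_F\le\|\widehat\Sigma\|_{\op}^{1/2}\Big(\frac1n\sum_i\|Y_i\|_2^2\Big)^{1/2}\le2\theta\sqrt r .$$
Since $(\sigma-\lambda/2)_+\le\sigma^2/(2\lambda)$, we get $\|\ST(\widehat W)\|_\star\le2\theta^2r/\lambda\le\theta r/4$. Hence $\langle\Theta_\star-\ST(\widehat W),J\rangle\ge3\theta r/4$, and the left side is at least $3\theta\sqrt r/4$. \hfill$\square$

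\subsection{Verification of Theorem \ref{thm3}(b) and (c)}\label{ex3}
Given a random matrix $W$, let $X$ be independent of it and uniform on $\{\pm1\}^s$, and put $Y=x_{(1)}W$. Then $\Theta_\star^{(1)}=\E W$, and the other parameters vanish. After a constant rescaling, this law is admissible if $\E W$ has rank at most $r$ and small norm, and $\E(a^\top Wa')^2\lesssim1$ for unit $a,a'$. By (\ref{admissible}), the last condition holds under (A) and (B) whenever $\xi^2=nm/\mu$.

Step 3 above applies to the first block, whose optimality condition is
$$\widehat\Theta^{(1)}=\ST\Big(\widehat W_1-\sum_j(\widehat\Sigma-I)_{1j}\widehat\Theta^{(j)}\Big).$$
So it suffices to prove (\ref{score}) for $\widehat W_1-\Theta_\star^{(1)}$, with the appropriate $\rho=o(1)$ and a law with $\|\Theta_\star^{(1)}\|_{\op}\le\rho$.

(b) Take $\rho=\rho_r$, which is of the same order as $\rho_1$. Let $\bar\psi(A)$ be the average of $x_{(1)}U^\top\psi_1(X,x_{(1)}UAV^\top)V$ over $X$ and Haar matrices $U,V$. Then $\bar\psi(OAO')=O\bar\psi(A)O'$ for orthogonal $O,O'$. The matrix $\xi uv^\top$ is fixed by left multiplication with $2uu^\top-I$ and by right multiplication with $2vv^\top-I$. Hence $\bar\psi(\xi uv^\top)=\gamma\xi uv^\top$, with one $\gamma$ for all unit $u,v$. The rest of Step 2 is unchanged.

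(c) Take $\rho=\sqrt{d\log d/n}$. Parametrize the threshold by $t\in[0,\infty]$ through
$$\tau_1=\sqrt{nm/(t^2\log d)}.$$
Fix $t_0\in(0,1)$ so small that $2t^2+2t\log(4/t)\le1/4$ for $0<t\le t_0$. There are three cases.

If $t\ge t_0$, use law (A) with $\mu=(t_0^2/4)\log d$ and $\xi=\sqrt{nm/\mu}\ge2\tau_1$. Truncation multiplies each observation by the same number $\gamma\le1/2$. As in Step 2, the resulting bias gives (\ref{score}).

If $t<1/\log d$, use law (B) with $\mu=1/\log d$ and $\xi=\sqrt{nm\log d}\le\tau_1$. Nothing is truncated. By (\ref{bins}) with $k=1$, with constant probability at least $r$ columns of $\widehat W_1$ have norm $\xi/n\asymp\rho$. Then (\ref{columns}) gives (\ref{score}).

If $1/\log d\le t<t_0$, we use observations of rank two. Put $\mu=t^2\log d$, $\xi=\sqrt{nm/\mu}=\tau_1$ and $m'=\lfloor m/2\rfloor$. Let $\beta$ be Bernoulli with mean $m'\mu/n$, let $\varepsilon$ be a fair sign, and let $j$ be uniform on $[m']$. Let $u,v$ be normalized random sign vectors supported on the last $m-m'$ coordinates. Take all of these independent, and put
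$$
W=2\xi\beta\varepsilon\,[e_j,u]\begin{pmatrix}0&1\\1&1\end{pmatrix}[e_j,v]^\top .
$$
Then $\E W=0$. The three terms of $a^\top Wa'$ are uncorrelated, so $\E(a^\top Wa')^2\le12m/m'\le36$. The nonzero singular values of $W$ are $(\sqrt5\pm1)\xi$, and both exceed $\tau_1$. Truncation therefore replaces $W$ by
$$
\frac{\tau_1\beta\varepsilon}{\sqrt5}\,[e_j,u]\begin{pmatrix}-1&2\\2&1\end{pmatrix}[e_j,v]^\top .
$$
The $(j,j)$ entry was zero, and truncation has changed it to $-\tau_1\beta\varepsilon/\sqrt5$.

Let $k=\lceil t\log d\rceil\le2t\log d$. By the choice of $t_0$, we have $e^{-2\mu}(\mu/(2k))^k\ge d^{-1/4}$. Apply (\ref{bins}) with $m'$ bins. With constant probability, at least $\sqrt d\ge r$ diagonal entries of $\widehat W_1$ have absolute value
$$\frac{k\tau_1}{\sqrt5\,n}\ge\sqrt{\frac{m\log d}{5n}} .$$
Again (\ref{columns}) gives (\ref{score}). This proves (c).

For the thresholds in Remark \ref{rem3}, note that the rank-two law has $4m\le\varsigma_1^2\le8m$ for every $t$. Those thresholds thus satisfy $\tau_1\asymp\sqrt{nm/\log d}=t\xi$. Choose $t$ to be a small enough constant that $\tau_1\le\xi$. Both singular values are then capped, and $k\tau_1/n\gtrsim\rho$ as before. \hfill$\square$

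\section{Discussions}\label{discussion}
Our results have three main limitations. First, the general lower bounds assume that the rule and the penalty level are fixed before the law is chosen, so they do not cover data-driven thresholds. Second, the covariates are sub-Gaussian, and the quantization levels are treated as constants. The heavy-tailed design of Theorem 1(a) in \cite{LW} is not considered. Third, for matrix responses we require $n\ge sd\log^3d$, and we match the bounds only for $r\le\sqrt d$. It would be interesting to know whether, for larger ranks, the factor is that of Theorem \ref{thm2} with $\log(esd/r)$ in place of $\ell_r$.

\end{document}
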